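\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{Stationary Mean-Field Games with Congestion:\\
Convergence by Restarts and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stationary mean-field game, each agent maximizes a discounted return while
the population sits at the stationary distribution of the common policy.
Convergence guarantees for this model usually assume that a best-response map is
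a contraction. For finite-horizon games, Lasry--Lions monotonicity can replace
that assumption. This paper determines whether it can do so in the stationary
model, for the basic monotone rewards $r_0(s,a)-c(n\mu(s))$, where $\mu$ is the
population on $n$ states and $c$ is an increasing congestion cost. The answer is
a dichotomy that holds at every discount factor. If $c$ is logarithmic, an
$\epsilon$-equilibrium of any finite game can be computed in time polynomial in
the input length and $\log(1/\epsilon)$. For irreducible dynamics the equilibrium
population is also unique, and an iteration based on restarted Markov chains
converges to it linearly. For \emph{every other} continuously differentiable
increasing $c$, including $c(x)=x$, uniqueness fails and finding an approximate
equilibrium is PPAD-hard, even with two actions and bounded mixing time.
\end{abstract}

\section{Introduction}

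Mean-field games (MFGs) describe many small agents who interact through their
distribution \cite{LL07}. The stationary discounted version is a standard model
in economics \cite{Hop92,AJW15} and in multi-agent reinforcement learning (RL)
\cite{GHXZ19,SM19}. Its equilibria consist of a policy and a population. The
policy is optimal for the discounted Markov decision process (MDP) induced by
the population, and the population is invariant under the policy.

The best-known structural condition in MFG theory is monotonicity, which says
that agents dislike crowds. Strict monotonicity gives uniqueness in
finite-horizon and average-reward games \cite{LL07}, and monotonicity underlies
the convergence proofs for fictitious play and mirror descent
\cite{Per20,Per22}. These arguments do not carry over to the stationary
discounted model. There, an agent weighs states by a discounted visitation
measure, but creates congestion according to the stationary distribution.

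Three questions thus arise. \textbf{Q1)} Does monotonicity make stationary
discounted games tractable? \textbf{Q2)} Which congestion costs guarantee a
unique equilibrium population? \textbf{Q3)} For those costs, is there an
efficient algorithm that needs neither weak coupling nor policy regularization?
To our knowledge these questions have been open. We answer all three.

\subsection{Related works}

\textbf{Stationary mean-field games.}
Convergent learning algorithms were given under contraction hypotheses in
\cite{GHXZ19,XYWM21,AKS23,YCGH23}. These hypotheses are typically met by making
the policy regularizer strong relative to the coupling, which changes the
equilibrium. Uniqueness was obtained in \cite{LW22} under order-theoretic
conditions on the induced dynamics. For diffusions on the torus with monotone
coupling, \cite{CP19} proved uniqueness of the stationary discounted solution
when the discount rate is small enough. The closest hardness result is due to
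Yardim, Goldman and He \cite{YGH24}, who proved PPAD-completeness for stationary
and finite-horizon games under Lipschitz assumptions alone. Their result does not
address monotone games.

\textbf{Monotone games and concave control.}
When the initial distribution is fixed and congestion depends on the discounted
visitation measure, equilibria of potential monotone games maximize a concave
utility \cite{Gei22}. The logarithmic cost then corresponds to maximum-entropy
exploration \cite{HKSV19}. This cost is also a common model of crowd aversion in
MFG benchmarks \cite{Per20,Per22}. We use these concave programs as a subroutine.
In growth theory, discounted concave problems are known to admit several steady
states and complicated dynamics \cite{Sut70,BM86}. Treating a steady state as a
fixed point in the initial condition is also classical there. That discounting
can spoil uniqueness is therefore not our observation.

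\textbf{Distribution mismatch and restarts.}
The gap between the stationary and discounted distributions is known to bias
policy gradient methods \cite{NT20,WZHD25}. In their analysis of asynchronous
actor-critic, Shen, Zhang, Hong and Chen \cite{SZHC20} remove the bias by running
two chains. The critic follows the original kernel. The actor follows a kernel
that restarts with probability $1-\gamma$, whose stationary law is the discounted
visitation measure (see also \cite{Kon02}). This two-chain design is the starting
point of our work.

\textbf{Cutting planes.}
The ellipsoid method has been applied to fixed points of Euclidean nonexpansive
maps \cite{HKS99} and to variational inequalities with the Minty property
\cite{AFSZ25}. We apply it in the same spirit, with relative entropy as the
measure of distance.

\subsection{This work}

We assign the two chains of \cite{SZHC20} to the two sides of the game. The
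population follows the original chain, and the agent's objective is read from the
restarted chain. We then treat the restart law as the unknown, and look for one at
which the two chains have the same stationary distribution.

\textbf{Our contributions.}

\textbf{c1)} For logarithmic cost, we prove that the equilibrium of the restarted
game satisfies a data processing inequality as a function of the restart law. For
irreducible dynamics this gives uniqueness and linear convergence, at every
discount factor and every coupling strength.

\textbf{c2)} For logarithmic cost, we compute an $\epsilon$-equilibrium in time
polynomial in the input length and $\log(1/\epsilon)$, with no assumption on the
transition kernel.

\textbf{c3)} For every other increasing $C^1$ cost and every fixed rational
discount factor, we prove PPAD-hardness and exhibit multiple equilibria. This
extends the stationary hardness result of \cite{YGH24} to monotone potential games
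with local coupling and population-independent dynamics.

\textbf{Technical challenges.}

\emph{A term with no sign.} For two equilibrium populations $\mu,\mu'$ with
optimal values $V,V'$, the Lasry--Lions argument gives only
\[
\sum_s(\mu(s)-\mu'(s))\big(c(n\mu(s))-c(n\mu'(s))\big)
\le-(1-\gamma)(\mu-\mu')(V-V').
\]
Treating the right side as a perturbation restricts $\gamma$. We instead run the
policy of one solution from the restart law of the other, and compare relative
entropies.

\emph{Hardness from a symmetric interaction.} A reduction needs one-way influence
between decisions, whereas congestion is mutual and also acts on whoever causes
it. Moreover, $c$ may be very close to a logarithm. We show that any departure
from the logarithm makes the effective interaction in a two-state block both
indefinite and asymmetric. Four such blocks form a one-way wire.

\section{Preliminaries}

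\subsection{Stationary mean-field games with congestion}

Let $\cS$ be a set of $n\ge2$ states, $\cA$ a finite action set, $P(s'|s,a)$ a
transition kernel and $\gamma\in(0,1)$ a discount factor. Distributions are row
vectors and functions on $\cS$ are column vectors. A policy $\pi$ is stationary
and may be randomized. Its transition matrix is $P_\pi$. A \emph{population} is a
distribution $\mu$ on $\cS$ with full support. It induces the reward
\begin{equation}\label{eq:reward}
r_\mu(s,a)=r_0(s,a)-c(n\mu(s)),
\end{equation}
where $n\mu(s)$ is the density relative to the uniform distribution.

\begin{Assumption}\label{as:c}
The cost $c:(0,\infty)\to\mathbb R$ is continuously differentiable,
nondecreasing and not constant.
\end{Assumption}

Such a game is monotone in the sense of Lasry and Lions, since
$\sum_s(\mu(s)-\mu'(s))(c(n\mu(s))-c(n\mu'(s)))\ge0$. Its congestion term is also
the gradient of a separable convex potential. We call $c$ \emph{logarithmic} if
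$c(x)=\lambda\log x+{\rm const}$ with $\lambda>0$. The constant plays no role and
is dropped.

Let $V^\pi_\mu(s)=\mathbb E[\sum_{t\ge0}\gamma^tr_\mu(s_t,a_t)\mid s_0=s,\pi]$.
Let $V^*_\mu$ and $Q^*_\mu$ be the optimal value functions for the reward $r_\mu$.

\begin{Definition}\label{def:eq}
A policy $\pi$ and a population $\mu$ form an \emph{$\epsilon$-equilibrium} if
\[
\|\mu-\mu P_\pi\|_1\le\epsilon\qquad\text{and}\qquad
\|V^*_\mu-V^\pi_\mu\|_\infty\le\epsilon .
\]
They form a \emph{weak $\epsilon$-equilibrium} if the second condition is relaxed
to $\mu(V^*_\mu-V^\pi_\mu)\le\epsilon$. An \emph{equilibrium} is a
$0$-equilibrium.
\end{Definition}

Our polynomial-time algorithm meets the stronger definition, and our lower bound
holds for the weaker one. Uniqueness requires some connectivity.

\begin{Assumption}\label{as:irr}
The matrix $P_\pi$ is irreducible for every policy $\pi$.
\end{Assumption}

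Under Assumption \ref{as:irr}, $\mu_\pi$ denotes the stationary distribution of
$P_\pi$.

\subsection{The restarted chain}

Given a \emph{restart law} $\zeta$, consider the kernel
$\gamma P_\pi+(1-\gamma)\one\zeta$. Its stationary distribution is
\begin{equation}\label{eq:R}
d=\zeta R_\pi,\qquad
R_\pi:=(1-\gamma)(I-\gamma P_\pi)^{-1}=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t .
\end{equation}
The matrix $R_\pi$ is stochastic. For a stochastic matrix $M$, let
${\rm Dob}(M)=\frac12\max_{s,s'}\|M(s,\cdot)-M(s',\cdot)\|_1$ be its Dobrushin
coefficient. We set
\[
q:=\max_\pi{\rm Dob}(R_\pi)\le1 .
\]
The coefficient is convex and submultiplicative. Hence $q\le1-\gamma^\tau/2$ if
${\rm Dob}(P_\pi^\tau)\le1/2$ for all $\pi$, and
$q\le(1-\gamma)/(1-\gamma+\gamma\delta)$ if ${\rm Dob}(P_\pi)\le1-\delta$ for all
$\pi$.

\section{The Restart Iteration}

In this section $c$ is logarithmic.

\textbf{The restarted game.} Suppose that the population also followed the
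restarted chain. Agents would then weigh states by the same measure that
determines congestion.

\begin{Definition}\label{def:sol}
Let $\zeta$ have full support. A pair $(\pi,d)$ is a \emph{$\sigma$-solution for
$\zeta$} if $d=\zeta R_\pi$ and $\|V^*_d-V^\pi_d\|_\infty\le\sigma$.
\end{Definition}

Finding a solution is a concave maximization problem. A $0$-solution exists, and
a $\sigma$-solution can be computed in polynomial time (Lemma \ref{lem:inner}).
Moreover, $(\pi,\mu)$ is an equilibrium of the original game exactly when it is a
$0$-solution for $\zeta=\mu$ (Lemma \ref{lem:restart}).

\textbf{Algorithm flow.} Algorithm \ref{alg} solves the restarted game and uses
the resulting population as a later restart law. As in \cite{SZHC20}, the stored
iterate may be read with a bounded delay. The sequential method has $K_0=0$.

\begin{algorithm}[h]
\caption{Restart iteration.}\label{alg}
\begin{algorithmic}[1]
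\STATE \textbf{Initialize:} accuracy $\sigma\ge0$ and uniform $\mu_0$.
\FOR{$k=0,1,2,\dots$}
\STATE Read $\zeta_k=\mu_{k-\tau_k}$, where $0\le\tau_k\le\min\{k,K_0\}$.
\STATE Compute a $\sigma$-solution $(\pi_{k+1},\mu_{k+1})$ for $\zeta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence and Complexity Analysis}

\subsection{Convergence under logarithmic cost}

For a fixed policy, the map $\zeta\mapsto\zeta R_\pi$ cannot increase relative
entropy. Our first result says that this remains true when the agents re-optimize
against the congestion that they create.

\begin{Theorem}[Data processing for equilibria]\label{thm:dpi}
Let $c(x)=\lambda\log x$ with $\lambda>0$. If $(\pi,d)$ is a $\sigma$-solution for
$\zeta$ and $(\pi',d')$ is a $\sigma'$-solution for $\zeta'$, then
\begin{equation}\label{eq:dpi}
\KL(d'\|d)\le q\,\KL(\zeta'\|\zeta)+\frac{\sigma+\sigma'}{\lambda}.
\end{equation}
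\end{Theorem}

Taking $\zeta'=\zeta$ shows that all $0$-solutions for $\zeta$ have the same
population, which we denote by $\cT(\zeta)$. By \eqref{eq:dpi} and Pinsker's
inequality, $\cT$ is continuous on the distributions with full support.

\begin{Theorem}[Uniqueness and linear convergence]\label{thm:conv}
Let $c(x)=\lambda\log x$ with $\lambda>0$, and let Assumption \ref{as:irr} hold.
Then $q<1$, an equilibrium exists, and all equilibria have the same population
$\mu^*$. Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:rate}
\KL(\mu^*\|\mu_k)\le q^{\lceil k/(K_0+1)\rceil}\log n+\frac{\sigma}{\lambda(1-q)} .
\end{equation}
\end{Theorem}

The factor $q$ does not depend on $r_0$ or $\lambda$. It can be close to one when
the chain mixes slowly. However, \eqref{eq:dpi} also yields a hyperplane that
separates the current iterate from a fixed point, and this removes the dependence
on mixing.

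\begin{Theorem}[Polynomial time]\label{thm:poly}
There is an algorithm that takes rational $P$, $r_0$, $\gamma\in(0,1)$,
$\lambda>0$ and $\epsilon\in(0,1)$, and returns an $\epsilon$-equilibrium
$(\pi,\mu)$ of the game with cost $\lambda\log x$. Its running time is polynomial
in the binary length of the input, and in particular in $\log(1/\epsilon)$. Under
Assumption \ref{as:irr}, one may further require $\mu=\mu_\pi$ exactly.
\end{Theorem}

\subsection{Hardness under every other cost}

\begin{Theorem}[Hardness and multiplicity]\label{thm:hard}
Fix a rational $\gamma\in(0,1)$ and a cost $c$ that satisfies Assumption
\ref{as:c} and is not logarithmic. There are constants $\delta,\epsilon_0,C>0$,
depending only on $c$ and $\gamma$, for which the following holds. Consider the
games with two actions and $|r_0|\le C$ that satisfy Assumption \ref{as:irr} and
have ${\rm Dob}(P_\pi)\le1-\delta$ for all $\pi$.
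\begin{enumerate}
\item[(i)] Finding a weak $(\epsilon_0/n)$-equilibrium of such a game is PPAD-hard.
\item[(ii)] One such game has two equilibria with different populations.
\end{enumerate}
\end{Theorem}

Theorems \ref{thm:conv}--\ref{thm:hard} together answer Q1--Q3.

\begin{Corollary}[Dichotomy]
Fix a rational $\gamma\in(0,1)$ and a cost satisfying Assumption \ref{as:c}. The
equilibrium population is unique in every game satisfying Assumption \ref{as:irr}
if and only if the cost is logarithmic. Logarithmic costs with rational $\lambda$
admit a polynomial-time algorithm. No non-logarithmic cost admits an algorithm
polynomial in the input length and $1/\epsilon$, unless all of PPAD is solvable in
polynomial time.
\end{Corollary}

\begin{Remark}[Linear congestion]
Take $c(x)=x$ and divide all rewards by $n$. Theorem \ref{thm:hard} then gives
PPAD-hardness at accuracy $\epsilon_0/n^2$ for rewards $r_0(s,a)-\mu(s)$. This
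coupling is linear, local, $1$-Lipschitz and strongly monotone. With the same
rewards, the finite-horizon game and the restarted game are concave quadratic
programs.
\end{Remark}

\begin{Remark}[Why the logarithm]
A cost is logarithmic exactly when $xc'(x)$ is a positive constant. Scaling up the
mass of a region then raises the cost of all its states equally. For any other
cost, scaling changes which states of the region are attractive. If agents remain
in the region for much longer than their planning horizon, this effect is large,
and the agents who cause it discount most of it away.
\end{Remark}

\section{Conclusions}

Monotonicity does not make stationary discounted mean-field games tractable,
unless PPAD is easy. Among smooth local congestion costs, the logarithm is the
only exception, and for it the restarted chain gives a convergent algorithm. Our
algorithms use a known kernel that does not depend on the population. We have not
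analyzed a sample-based implementation, and we claim no speedup from the delayed
reads in Algorithm \ref{alg}. The lower bound concerns accuracy of order $1/n$,
and we do not determine the complexity at constant accuracy.

\begin{thebibliography}{99}\small
\bibitem{AJW15} S. Adlakha, R. Johari and G. Weintraub. Equilibria of dynamic games with many players: existence, approximation, and market structure. \emph{J. Economic Theory}, 2015.
\bibitem{AFSZ25} I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.
\bibitem{AKS23} B. Anahtarci, C. D. Kariksiz and N. Saldi. Q-learning in regularized mean-field games. \emph{Dynamic Games and Applications}, 2023.
\bibitem{BM86} M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. \emph{J. Economic Theory}, 1986.
\bibitem{CP19} P. Cardaliaguet and A. Porretta. Long time behavior of the master equation in mean field game theory. \emph{Analysis \& PDE}, 2019.
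\bibitem{Coh93} J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbaganu. Relative entropy under mappings by stochastic matrices. \emph{Linear Algebra Appl.}, 1993.
\bibitem{DFHM22} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. \emph{FOCS}, 2022.
\bibitem{Gei22} M. Geist et al. Concave utility reinforcement learning: the mean-field game viewpoint. \emph{AAMAS}, 2022.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GHXZ19} X. Guo, A. Hu, R. Xu and J. Zhang. Learning mean-field games. \emph{NeurIPS}, 2019.
\bibitem{HKSV19} E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. \emph{ICML}, 2019.
\bibitem{Hop92} H. Hopenhayn. Entry, exit, and firm dynamics in long run equilibrium. \emph{Econometrica}, 1992.
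\bibitem{HKS99} Z. Huang, L. Khachiyan and K. Sikorski. Approximating fixed points of weakly contracting mappings. \emph{J. Complexity}, 1999.
\bibitem{Kon02} V. Konda. \emph{Actor-Critic Algorithms}. PhD thesis, MIT, 2002.
\bibitem{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese J. Mathematics}, 2007.
\bibitem{LW22} B. Light and G. Weintraub. Mean field equilibrium: uniqueness, existence, and comparative statics. \emph{Operations Research}, 2022.
\bibitem{NT20} C. Nota and P. S. Thomas. Is the policy gradient a gradient? \emph{AAMAS}, 2020.
\bibitem{Per22} J. P\'erolat et al. Scaling mean field games by online mirror descent. \emph{AAMAS}, 2022.
\bibitem{Per20} S. Perrin, J. P\'erolat, M. Lauri\`ere, M. Geist, R. Elie and O. Pietquin. Fictitious play for mean field games: continuous time analysis and applications. \emph{NeurIPS}, 2020.
\bibitem{SZHC20} H. Shen, K. Zhang, M. Hong and T. Chen. Towards understanding asynchronous advantage actor-critic: convergence and linear speedup. arXiv:2012.15511, 2020.
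\bibitem{SM19} J. Subramanian and A. Mahajan. Reinforcement learning in stationary mean-field games. \emph{AAMAS}, 2019.
\bibitem{Sut70} W. R. S. Sutherland. On optimal development in a multi-sectoral economy: the discounted case. \emph{Review of Economic Studies}, 1970.
\bibitem{WZHD25} W. Wang, X. Zhou, J. He and X. Duan. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.
\bibitem{XYWM21} Q. Xie, Z. Yang, Z. Wang and A. Minca. Learning while playing in mean-field games: convergence and optimality. \emph{ICML}, 2021.
\bibitem{YCGH23} B. Yardim, S. Cayci, M. Geist and N. He. Policy mirror ascent for efficient and independent learning in mean field games. \emph{ICML}, 2023.
\bibitem{YGH24} B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? \emph{AAMAS}, 2024.
\end{thebibliography}

\newpage
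\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Preliminary Lemmas}

\subsection{Results from the literature}

We use standard facts about finite discounted MDPs, Pinsker's inequality,
Brouwer's theorem, and the following three results.

\begin{Proposition}[\cite{Coh93}]\label{prop:sdpi}
For every stochastic matrix $M$ and all distributions $\zeta,\zeta'$ with full
support, $\KL(\zeta'M\|\zeta M)\le{\rm Dob}(M)\,\KL(\zeta'\|\zeta)$.
\end{Proposition}

\begin{Proposition}[Central-cut ellipsoid method; {\cite[Section 3.2]{GLS88}}]\label{prop:ell}
Let $Z\subseteq[0,1]^N$ be a closed convex set of volume at least $v>0$. Suppose
that a procedure, given a rational point $x$, either stops or returns a rational
vector $g$ with $\langle g,z-x\rangle>0$ for all $z\in Z$. Then the ellipsoid
method finds a point at which the procedure stops. The number of calls and the
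encoding length of the query points are polynomial in $N$ and $\log(1/v)$. The
remaining work is polynomial in these quantities and the length of the answers.
\end{Proposition}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate
involves three distinct nodes, and each node is an output of exactly one gate. A
solution assigns a value in $\{0,1,\bot\}$ to each node, subject to these rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output
is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output lies in
$\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{Proposition}[\cite{DFHM22}]\label{prop:pc}
Finding a solution of \textsc{Pure-Circuit} is PPAD-complete.
\end{Proposition}

We may assume that each node is an input of at most one gate. To arrange this, let
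a node that feeds several gates feed a binary tree of PURIFY gates instead, with
one leaf per original use. A value in $\{0,1\}$ is copied to all leaves, so every
solution restricts to a solution of the original instance.

\subsection{Restart identities}

\begin{Lemma}\label{lem:restart}
If $d=\zeta R_\pi$, then $d\ge(1-\gamma)\zeta$ and
\begin{equation}\label{eq:resid}
\gamma(d-dP_\pi)=(1-\gamma)(\zeta-d).
\end{equation}
A pair $(\pi,\mu)$ is an equilibrium if and only if it is a $0$-solution for
$\zeta=\mu$. Under Assumption \ref{as:irr}, every entry of every $R_\pi$ is at
least $\kappa_0:=(1-\gamma)(\gamma P_{\min}/|\cA|)^n$, where $P_{\min}$ is the
smallest positive transition probability.
\end{Lemma}

\begin{proof}
By \eqref{eq:R}, $d=(1-\gamma)\zeta+\gamma dP_\pi$. This gives the lower bound and
\eqref{eq:resid}. If $\mu R_\pi=\mu$, then $\mu P_\pi=\mu$ by \eqref{eq:resid}.
The converse follows from the series in \eqref{eq:R}. This proves the second
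claim.

For the last claim, let $\bar\pi$ choose a most likely action of $\pi$ in each
state. Then $P_\pi\ge P_{\bar\pi}/|\cA|$ entrywise. Any state can be reached from
any other by a path of $P_{\bar\pi}$ with fewer than $n$ steps. Keeping only that
path in \eqref{eq:R} gives the bound.
\end{proof}

\subsection{Solving the restarted game}

\begin{Lemma}\label{lem:inner}
Let $c(x)=\lambda\log x$ and let $\zeta$ have full support. A $0$-solution for
$\zeta$ exists. For rational data and rational $\sigma>0$, a rational
$\sigma$-solution can be computed in time polynomial in the encoding length of the
game, $\zeta$ and $\sigma$.
\end{Lemma}

\begin{proof}
For $x\in\mathbb R^{\cS\times\cA}$ write $d_x(s)=\sum_ax(s,a)$. Define
\[
X=\Big\{x\ge0:\ d_x(s')=(1-\gamma)\zeta(s')+\gamma\sum_{s,a}x(s,a)P(s'|s,a)
\ \text{ for all }s'\Big\}.
\]
Points of $X$ correspond to policies through $\pi(a|s)=x(s,a)/d_x(s)$, and
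$d_x=\zeta R_\pi\ge b:=(1-\gamma)\min_s\zeta(s)$. The function
\[
\Phi(x)=\langle r_0,x\rangle-\lambda\sum_sd_x(s)\big(\log(nd_x(s))-1\big)
\]
is concave on $X$, and $\nabla\Phi(x)=r_{d_x}$. Therefore
\begin{equation}\label{eq:gap}
\Gamma(x):=\max_{x'\in X}\langle\nabla\Phi(x),x'-x\rangle
=(1-\gamma)\,\zeta\,(V^*_{d_x}-V^\pi_{d_x})
\ge b\,\|V^*_{d_x}-V^\pi_{d_x}\|_\infty .
\end{equation}
A maximizer $x^*$ of $\Phi$ has $\Gamma(x^*)=0$, so it gives a $0$-solution.

For the algorithm, assume $|\cA|\ge2$, since otherwise $X$ is a point. Along any
segment of $X$, parametrized by $[0,1]$, the second derivative of $\Phi$ is at
least $-2\lambda/b$. With $t=\min\{1,\sigma b^2/(4\lambda)\}$, this gives
\begin{equation}\label{eq:fw}
\Phi(x^*)\ge\Phi(x)+t\,\Gamma(x)-\lambda t^2/b\qquad\text{for all }x\in X.
\end{equation}
Let $Z=(1-\omega)x^*+\omega X$, where $\omega\in(0,1]$ is small enough that
$\Phi\ge\Phi(x^*)-\lambda t^2/(2b)$ on $Z$. The range of $\Phi$ on $X$ has length
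at most $2\|r_0\|_\infty+\lambda\log n$. By concavity, $\log(1/\omega)$ can thus be
taken polynomial. The uniform policy gives a point of $X$ with all entries at least
$b/|\cA|$. Hence, in suitable rational coordinates on the affine hull of $X$, the
set $Z$ lies in the unit cube and has volume at least $2^{-\rm poly}$.

Apply Proposition \ref{prop:ell} in these coordinates. If the query $x$ has a
negative entry, return the corresponding coordinate vector. Otherwise compute a
rational $g$ with $\|g-\nabla\Phi(x)\|_\infty\le\lambda t^2/(8b)$, and compute
$\max_{x'\in X}\langle g,x'-x\rangle$ by linear programming. Since $X$ has
$\ell_1$-diameter at most $2$, this number is within $\lambda t/b$ of $\Gamma(x)$.

If it is at most $3\lambda t/b$, stop. Then $\Gamma(x)\le4\lambda t/b\le\sigma b$,
and \eqref{eq:gap} shows that $x$ gives a $\sigma$-solution. Otherwise
$\Gamma(x)>2\lambda t/b$, and \eqref{eq:fw} gives
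$\Phi(x)<\Phi(x^*)-\lambda t^2/b$. By concavity, every $z\in Z$ then satisfies
$\langle\nabla\Phi(x),z-x\rangle\ge\lambda t^2/(2b)$. So
$\langle g,z-x\rangle>0$, and we return $g$.
\end{proof}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem \ref{thm:dpi}}

\begin{proof}
Let $\ell(s)=\log(d'(s)/d(s))$. Then $r_d(s,a)-r_{d'}(s,a)=\lambda\ell(s)$, so every
policy $\tilde\pi$ satisfies
\[
V^{\tilde\pi}_d-V^{\tilde\pi}_{d'}=\frac{\lambda}{1-\gamma}R_{\tilde\pi}\ell .
\]
Definition \ref{def:sol} gives $V^\pi_d\ge V^{\pi'}_d-\sigma\one$ and
$V^{\pi'}_{d'}\ge V^\pi_{d'}-\sigma'\one$. Adding these and using $1-\gamma\le1$,
we obtain the pointwise inequality
\[
R_{\pi'}\ell\le R_\pi\ell+\frac{\sigma+\sigma'}{\lambda}\one .
\]
Multiply it on the left by $\zeta'$. The left side becomes $d'\ell=\KL(d'\|d)$.
For the right side, let $\tilde d=\zeta'R_\pi$. This is the stationary law of the
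chain that follows $\pi$ and restarts from $\zeta'$. Then
\[
\tilde d\,\ell=\KL(\tilde d\|d)-\KL(\tilde d\|d')
\le\KL(\zeta'R_\pi\|\zeta R_\pi)\le q\,\KL(\zeta'\|\zeta),
\]
where the last step is Proposition \ref{prop:sdpi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

\begin{proof}
By Lemma \ref{lem:restart}, $q\le1-\kappa_0<1$, and $\cT$ maps the nonempty compact
convex set of distributions with all entries at least $\kappa_0$ into itself.
Brouwer's theorem gives a fixed point $\mu^*$. By the same lemma, the fixed points
of $\cT$ are exactly the equilibrium populations. If $\mu$ is any one of them,
Theorem \ref{thm:dpi} gives $\KL(\mu^*\|\mu)\le q\,\KL(\mu^*\|\mu)$, so $\mu=\mu^*$.

Let $E_k=\KL(\mu^*\|\mu_k)$. We have $E_0\le\log n$, and Theorem \ref{thm:dpi} gives
$E_{k+1}\le qE_{k-\tau_k}+\sigma/\lambda$. The bound \eqref{eq:rate} follows by
induction, because
$1+\lceil(k-\tau_k)/(K_0+1)\rceil\ge\lceil(k+1)/(K_0+1)\rceil$.
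\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\begin{proof}
Set
\[
\kappa=\frac{\gamma\epsilon}{3},\quad
\sigma=\min\Big\{\epsilon,\frac{\lambda\kappa^2}{8}\Big\},\quad
b=\frac{(1-\gamma)\kappa}{n},\quad
L=\log\frac2b,\quad
\varrho=\min\Big\{\frac b2,\frac{\kappa^2}{8L}\Big\}.
\]
For a distribution $\mu$, let $\zeta(\mu)=(1-\kappa)\mu+\kappa\mu_0$, where $\mu_0$
is uniform. The map $\mu\mapsto\cT(\zeta(\mu))$ is continuous on the whole simplex.
It therefore has a fixed point $\mu^\circ$, and $\mu^\circ\ge b$ by Lemma
\ref{lem:restart}. Define
\[
Z=\{\nu\in\mathbb R^n:\ \nu\one=1,\ \|\nu-\mu^\circ\|_1\le\varrho\}.
\]
Every $\nu\in Z$ is a distribution with $\nu\ge b/2$. In the first $n-1$
coordinates, $Z$ contains a cube of side $\varrho/n$. We apply Proposition
\ref{prop:ell} in these coordinates. A query is a rational $\mu$ with $\mu\one=1$.

If $\mu(s)<b/2$ for some $s$, return the $s$th coordinate vector. Otherwise use
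Lemma \ref{lem:inner} to compute a $\sigma$-solution $(\pi,d)$ for $\zeta(\mu)$.
There are two cases.

\emph{Case 1: $\|d-\mu\|_1\le\kappa$.} Stop and output $(\pi,d)$. Since
$\|\zeta(\mu)-d\|_1\le3\kappa$, equation \eqref{eq:resid} gives
$\|d-dP_\pi\|_1\le3\kappa/\gamma=\epsilon$. As $\sigma\le\epsilon$, the output is an
$\epsilon$-equilibrium.

\emph{Case 2: $\|d-\mu\|_1>\kappa$.} Let $g(s)=\log(d(s)/\mu(s))$, so that
$\|g\|_\infty\le L$. Theorem \ref{thm:dpi} and joint convexity of relative entropy
give
\[
\KL(\mu^\circ\|d)\le\KL\big(\zeta(\mu^\circ)\|\zeta(\mu)\big)+\frac\sigma\lambda
\le\KL(\mu^\circ\|\mu)+\frac{\kappa^2}8 .
\]
Hence $\mu^\circ g=\KL(\mu^\circ\|\mu)-\KL(\mu^\circ\|d)\ge-\kappa^2/8$. Pinsker's
inequality gives $\mu g=-\KL(\mu\|d)\le-\kappa^2/2$. Return a rational $\hat g$ with
$\|\hat g-g\|_\infty\le\kappa^2/16$. For every $\nu\in Z$,
\[
(\nu-\mu)\hat g\ge\frac{3\kappa^2}8-\varrho L-2\cdot\frac{\kappa^2}{16}>0 .
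\]

Proposition \ref{prop:ell} now shows that Case 1 occurs after polynomially many
calls, each of which takes polynomial time.

Finally, let Assumption \ref{as:irr} hold. Run the algorithm with an accuracy
$\epsilon'\le(1-\gamma)\kappa_0^2/2$, and let $(\pi,d)$ be its output. Since
$I-R_\pi=\gamma(I-P_\pi)(I-\gamma P_\pi)^{-1}$, we have
$\|d-dR_\pi\|_1\le\epsilon'/(1-\gamma)$. Also $\mu_\pi=\mu_\pi R_\pi\ge\kappa_0$ and
${\rm Dob}(R_\pi)\le1-\kappa_0$. It follows that
\[
\|d-\mu_\pi\|_1\le\frac{\epsilon'}{(1-\gamma)\kappa_0}\le\frac{\kappa_0}2,\qquad
\|\log d-\log\mu_\pi\|_\infty\le\frac{2\epsilon'}{(1-\gamma)\kappa_0^2}.
\]
Thus $\|V^*_{\mu_\pi}-V^\pi_{\mu_\pi}\|_\infty\le
\epsilon'+4\lambda\epsilon'/((1-\gamma)\kappa_0)^2$. Because $\log(1/\kappa_0)$ is
polynomial in the input length, this is at most $\epsilon$ for some $\epsilon'$ of
polynomial length. The vector $\mu_\pi$ is found by solving a linear system.
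\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

A \emph{network} is a finite directed graph without self-loops, whose edges we
call wires. Each node lies on between one and four wires. Each wire $e$ has a sign
$\chi_e\in\{\pm1\}$, and each node has an offset $b_i\in\{0,\pm\frac12,\pm1\}$. For
a vector $y$ with one entry in $[-1,1]$ per node, define
\[
h_i(y)=b_i-\sum_{e=(j\to i)}\chi_e\,y_j .
\]
The next lemma, proved in Section \ref{sec:sim}, turns a network into a game.

\begin{Lemma}\label{lem:sim}
Fix $c$ and $\gamma$ as in Theorem \ref{thm:hard}. There are constants
$\delta,\theta,C>0$ such that every network can be converted in polynomial time
into a game of the class in Theorem \ref{thm:hard}, with the following properties.
The actions are $\pm1$. Every node is a state, and in all other states the two
actions coincide. For a policy $\pi$, write $y_i=\pi(+1|i)-\pi(-1|i)$.
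\begin{enumerate}
\item[(a)] For each node $i$, the number $m_i=n\mu_\pi(i)$ does not depend on $\pi$,
and $m_i\ge2\theta^2$.
\item[(b)] Different vectors $y$ give different distributions $\mu_\pi$.
\item[(c)] If a population $\mu$ satisfies $n\|\mu-\mu_\pi\|_\infty\le\theta^2$, then
for every node $i$,
\[
Q^*_\mu(i,+1)-Q^*_\mu(i,-1)=\frac{2\gamma\theta^2}{m_i}\big(h_i(y)+{\rm err}_i\big),
\qquad|{\rm err}_i|\le0.2 .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
(i) Take an instance of \textsc{Pure-Circuit} in which each node feeds at most one
gate. Define a network on the same nodes by
\begin{align*}
h_k(y)&=-1-y_i-y_j&&\text{for a NOR gate with inputs $i,j$ and output $k$},\\
h_j(y)&=y_i-\tfrac12,\quad h_k(y)=y_i+\tfrac12
&&\text{for a PURIFY gate with input $i$ and outputs $j,k$}.
\end{align*}
Every node has one or two incoming wires and at most two outgoing wires. Apply
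Lemma \ref{lem:sim}, put $\epsilon_0=\min\{\delta,\gamma/100\}\,\theta^2$, and let
$(\pi,\mu)$ be a weak $(\epsilon_0/n)$-equilibrium. Since
${\rm Dob}(P_\pi)\le1-\delta$,
\[
\|\mu-\mu_\pi\|_1\le\|\mu-\mu P_\pi\|_1/\delta\le\theta^2/n .
\]
So (c) applies, and (a) gives $\mu(i)\ge m_i/(2n)$. We claim that
\begin{equation}\label{eq:sign}
h_i(y)\ge0.4\ \Rightarrow\ y_i\ge0.9,\qquad
h_i(y)\le-0.4\ \Rightarrow\ y_i\le-0.9 .
\end{equation}
Suppose that one implication fails at $i$. Then, with probability greater than
$1/20$, the policy chooses at $i$ an action whose $Q^*_\mu$-value is below the
optimum by at least $0.4\gamma\theta^2/m_i$. We have $V^\pi_\mu\le V^*_\mu$
everywhere and $V^\pi_\mu(i)\le\sum_a\pi(a|i)Q^*_\mu(i,a)$. Therefore
\[
\mu(V^*_\mu-V^\pi_\mu)>\frac{m_i}{2n}\cdot\frac1{20}\cdot
\frac{0.4\gamma\theta^2}{m_i}=\frac{\gamma\theta^2}{100n}\ge\frac{\epsilon_0}n,
\]
which is a contradiction.

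Assign to node $i$ the value $1$ if $y_i\ge0.9$, the value $0$ if $y_i\le-0.9$, and
$\bot$ otherwise. At a NOR gate, two inputs equal to $0$ give $h_k\ge0.8$, and an
input equal to $1$ gives $h_k\le-0.9$. At a PURIFY gate, input $1$ gives
$h_j,h_k\ge0.4$, and input $0$ gives $h_j,h_k\le-0.4$. In addition, $y_i\ge0$ gives
$h_k\ge\frac12$ and $y_i\le0$ gives $h_j\le-\frac12$. By \eqref{eq:sign}, every gate
is satisfied. Proposition \ref{prop:pc} proves (i).

(ii) Use the network with two nodes and $h_1(y)=y_2$, $h_2(y)=y_1$. Let $\pi$ have
$y=(1,1)$ or $y=(-1,-1)$, and take $\mu=\mu_\pi$. By (c), $\pi$ is greedy for
$Q^*_\mu$ in every state, so $(\pi,\mu_\pi)$ is an equilibrium. The two populations
differ by (b).
\end{proof}

\section{Supporting Lemmas}

\subsection{A one-way wire}

By Assumption \ref{as:c}, the function $xc'(x)$ is continuous, nonnegative and not
identically zero. As $c$ is not logarithmic, this function is not constant. Hence
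there are rationals $p_1,p_2>0$ at which it takes two different positive values.
Define
\[
p=(p_1,p_2),\qquad f=(1,-1),\qquad H={\rm diag}\big(c'(p_1),c'(p_2)\big).
\]
Then $H$ is positive definite, and
\begin{equation}\label{eq:nonlog}
pHf^\top=p_1c'(p_1)-p_2c'(p_2)\ne0 .
\end{equation}
Every row vector $\xi\in\mathbb R^2$ can be written uniquely as
$\xi=\xi^pp+\xi^ff$. For $t>0$, let $G_t(\xi)=t\,\xi^pp+\xi^ff$. Given
$\delta\in(0,1)$, set
\[
\rho=1-\delta,\qquad\alpha=\frac1{1-\gamma\rho},\qquad\beta=\frac1\delta,\qquad
B(\xi,\xi')=G_\alpha(\xi)\,H\,G_\beta(\xi')^\top .
\]
In the game below, $\beta$ is the expected length of a stay in a block of two
states, and $\alpha$ is its expected discounted length. For quadruples
$z,w\in(\mathbb R^2)^4$, write $\mathbf B(z,w)=\sum_{l=1}^4B(z_l,w_l)$.

\begin{Lemma}\label{lem:wire}
There are a rational $\delta\in(0,1)$ and rational quadruples $z,w$ with
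$\sum_lz_l=\sum_lw_l=0$ such that
\[
|\mathbf B(z,w)-1|,\quad|\mathbf B(w,z)|,\quad|\mathbf B(z,z)|,\quad
|\mathbf B(w,w)|\qquad\text{are all at most }0.01 .
\]
Moreover, $z_1$ and $w_1$ are linearly independent.
\end{Lemma}

\begin{proof}
The quadratic polynomial $t\mapsto B(p+tf,p+tf)$ has leading coefficient
$fHf^\top>0$ and discriminant
\[
(\alpha+\beta)^2(pHf^\top)^2-4\alpha\beta\,(pHp^\top)(fHf^\top).
\]
As $\delta\to0$, we have $\beta\to\infty$ while $\alpha\le1/(1-\gamma)$. By
\eqref{eq:nonlog}, we can fix a rational $\delta$ for which the discriminant is
positive. The two roots give a basis $u,v$ of $\mathbb R^2$ with
$B(u,u)=B(v,v)=0$.

Let $B_1=B(u,v)$ and $B_2=B(v,u)$. If $B_1+B_2=0$, then $B(\xi,\xi)=0$ for all
$\xi$, which contradicts $B(f,f)>0$. If $B_1=B_2$, then $B$ is symmetric, which
contradicts $B(f,p)-B(p,f)=(\beta-\alpha)\,pHf^\top\ne0$. Thus $B_1^2\ne B_2^2$.
After exchanging $u$ and $v$ if necessary, $B_1\ne0$. Set
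\[
z=(u,\,v,\,-u,\,-v),\qquad
w=\frac{(B_1v,\,-B_2u,\,-B_1v,\,B_2u)}{2(B_1^2-B_2^2)} .
\]
Direct substitution gives $\mathbf B(z,w)=1$ and
$\mathbf B(w,z)=\mathbf B(z,z)=\mathbf B(w,w)=0$. Finally, replace
$z_1,z_2,w_1,w_2$ by close enough rational vectors, and keep $z_{l+2}=-z_l$ and
$w_{l+2}=-w_l$ for $l=1,2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sim}}\label{sec:sim}

\begin{proof}
Fix $\delta,z,w$ from Lemma \ref{lem:wire}. A small rational $\theta>0$ is chosen at
the end. All asymptotic notation refers to $\theta\to0$ and depends only on $c$ and
$\gamma$. In particular, it is uniform over networks, policies and the populations
allowed in (c).

\textbf{States.} There is one state for each node. Each wire $e$ has four
\emph{blocks} $(e,1),\dots,(e,4)$, each consisting of two states. For a wire
$e=(j\to i)$, define the quadruples $\xi_{j,e}=w$ and $\xi_{i,e}=\chi_ez$. Write
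$\xi_{i,e,l}$ for their components. Let $W$ be the number of wires, and set
\[
m_i=\frac{2\delta(p_1+p_2)\deg(i)}{\rho},\qquad
M=\frac1\delta\sum_im_i=\sum_im_i+4W(p_1+p_2).
\]
Add $F=\lceil M\rceil$ \emph{filler} states. Let $n$ be the total number of states,
and let $m_F=(n-M)/F>0$. Define a distribution $\eta$ that puts mass
$m_i/(\delta n)$ on node $i$, mass $m_F/n$ on each filler, and no mass on the
blocks.

\textbf{Transitions.} Let $P(\cdot|s,a)=\rho K(\cdot|s,a)+\delta\eta$, where $K$ is
the following kernel.
\begin{itemize}
\item A filler stays where it is.
\item A block state moves within its block, with law $p/(p_1+p_2)$.
\item Under action $a\in\{\pm1\}$, node $i$ moves to the blocks of the wires that
contain it. The probabilities of the two states of block $(e,l)$ are the entries of
\[
\frac1{\rho m_i}\Big(\frac\delta2\,p+\theta a\,\xi_{i,e,l}\Big).
\]
\end{itemize}
The last probabilities are positive for small $\theta$. They sum to one, by the
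definition of $m_i$ and because $\sum_l\xi_{i,e,l}=0$. Every state reaches all nodes
and fillers in one step, and every block state is reached from a node under either
action. So Assumption \ref{as:irr} holds. The common term $\delta\eta$ gives
${\rm Dob}(P_\pi)\le1-\delta$.

\textbf{Rewards.} At fillers, $r_0=0$. At the $k$th state of a block, $r_0$ is a
fixed rational within $\theta^2$ of $c(p_k)$, for $k=1,2$. At nodes,
$r_0(i,a)=a\gamma\theta^2b_i/m_i$. These rewards are bounded by a constant $C$. The
construction uses finitely many fixed rationals and runs in polynomial time.

\textbf{Stationary distribution.} Let $m^\pi=n\mu_\pi$. Nodes are entered only
through $\eta$, so $m^\pi(i)=\delta n\,\eta(i)=m_i$. This proves (a) for small
$\theta$.

Let $m\in\mathbb R^2$ be the restriction of $m^\pi$ to block $(e,l)$. The block
receives mass from itself and from the two endpoints $j\in e$. Its total mass is
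$m^p(p_1+p_2)$, so stationarity reads
\[
m=\rho\,m^pp+\delta p+\theta\sum_{j\in e}y_j\,\xi_{j,e,l}.
\]
Solving for the two coordinates $m^p$ and $m^f$ gives
\begin{equation}\label{eq:load}
m=p+\theta\sum_{j\in e}y_j\,G_\beta(\xi_{j,e,l}).
\end{equation}
Since $z_1,w_1$ are independent and $G_\beta$ is invertible, the masses in block
$(e,1)$ determine $y$ at both endpoints of $e$. This proves (b).

\textbf{Values.} Let $\mu$ be as in (c). Let the column vectors
$r_{e,l},V_{e,l}\in\mathbb R^2$ be the restrictions of $r_\mu$ and $V^*_\mu$ to block
$(e,l)$. By \eqref{eq:load} and differentiability of $c$ at $p_1$ and $p_2$,
\begin{equation}\label{eq:lin}
r_{e,l}=-\theta\sum_{j\in e}y_j\,H\,G_\beta(\xi_{j,e,l})^\top+o(\theta).
\end{equation}
Put $U=\gamma\delta\,\eta V^*_\mu$, which is the same for all blocks. The Bellman
equation in a block is
\[
V_{e,l}=r_{e,l}+\Big(\gamma\rho\,\frac{pV_{e,l}}{p_1+p_2}+U\Big)\one .
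\]
Multiplying on the left by $f$ and by $p$ gives $fV_{e,l}=fr_{e,l}$ and
$pV_{e,l}=\alpha\big(pr_{e,l}+(p_1+p_2)U\big)$. Hence, for every
$\xi\in\mathbb R^2$,
\[
\xi V_{e,l}=G_\alpha(\xi)\,r_{e,l}+\alpha U\,\xi\one .
\]
Take $\xi=\xi_{i,e,l}$ and sum over $l$. The terms containing $U$ cancel exactly.
Together with \eqref{eq:lin}, this yields
\begin{align*}
Q^*_\mu(i,+1)-Q^*_\mu(i,-1)
&=\frac{2\gamma\theta^2b_i}{m_i}
+\frac{2\gamma\theta}{m_i}\sum_{e\ni i}\sum_{l=1}^4G_\alpha(\xi_{i,e,l})\,r_{e,l}\\
&=\frac{2\gamma\theta^2}{m_i}\Big(b_i-\sum_{e\ni i}\sum_{j\in e}
y_j\,\mathbf B(\xi_{i,e},\xi_{j,e})+o(1)\Big).
\end{align*}
The last double sum has at most eight terms. By Lemma \ref{lem:wire}, the
coefficient $\mathbf B(\xi_{i,e},\xi_{j,e})$ is within $0.01$ of $\chi_e$ when
$e=(j\to i)$, and within $0.01$ of zero in every other case. The bracket therefore
differs from $h_i(y)$ by at most $0.08+o(1)$. Fix $\theta$ small enough that this is
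at most $0.2$ and that the earlier requirements hold. This proves (c).
\end{proof}

\end{document}
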